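# On the Delay Required for Momentum Acceleration of Randomized Coordinate Descent in Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Momentum can be added cheaply to randomized coordinate descent for matrix completion by taking one heavy-ball step every $t$ epochs. If the unaccelerated rate per epoch is $\delta$, the mean of the linearized error predicts an accelerated rate of about $\sqrt{\delta/t}$, which favors $t=1$. We ask how long the delay must be for an actual run, and how much of the speed-up survives. For every small $\delta$, we construct an incoherent problem of polylogarithmic size on which the rate is almost surely $O(\delta^{2/3})$. This holds for every constant delay, every constant momentum in $(0,1)$, and every initial left factor with no zero row. On this problem, the mean-optimal momentum converges with probability zero unless $t$ is at least of order $\delta^{-1/3}$. Conversely, on every nondegenerate problem with small $\delta$, a delay of that order attains the rate $\Omega(\delta^{2/3})$ with high probability from a sufficiently close start. Both results concern the nonlinear algorithm, including its refactorization.**

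***Index Terms*—coordinate descent, momentum, matrix completion, almost sure convergence, Lyapunov exponents.**

## I. Introduction

In matrix completion, a rank-$r$ matrix $M\in\mathbb R^{m\times n}$ is to be recovered from its entries in a set $\Omega$. The factored formulation is

$$\min_{A\in\mathbb R^{m\times r},\,B\in\mathbb R^{n\times r}}\ \tfrac12\|\mathcal P_\Omega(AB^\top-M)\|_F^2,\tag{1}$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

Callahan, Vu, and Raich solve (1) by randomized coordinate descent (RCD) with periodic refactorization [1]. In [2], they add a momentum step every $t$ epochs and tune it using the mean error. They observe that individual runs can depart from the mean when $t$ is small, and that increasing $t$ helps. A longer delay also weakens the acceleration, so the value of the method depends on how large $t$ must be.

For convex problems, square-root acceleration is available by extrapolating at every coordinate update [3], [4]. Stochastic heavy ball accelerates the mean iterate [5], but second-moment lower bounds limit its actual gain [6], [7]. Mini-batching restores the accelerated iteration count [8]. The strongest such result we know, by Garg and Dereziński [9], keeps the total work at the unaccelerated order. These works do not treat a sequence of dependent updates between momentum steps. Moreover, second-moment lower bounds do not constrain typical runs, since rare runs can dominate a second moment.

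**Contributions.** We show that the worst-case rate of the method in [2], with the best constant parameters, is of order $\delta^{2/3}$, where $\delta$ is the unaccelerated rate. The main step is an almost sure impossibility theorem covering all delays and all momenta in $(0,1)$. We match it with a local convergence theorem whose rate and required delay do not depend on the dimensions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. Superscripts $+$ and $-$ mark the next and previous iterates. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. Background

### A. RCD with delayed momentum

Let $N=(m+n)r$. An *epoch* consists of $N$ exact minimizations of (1), each over one entry of $\theta=(A,B)$ chosen independently and uniformly. It ends by replacing $\theta$ with

$$\Phi(X)=(U_X\Sigma_X^{1/2},\,V_X\Sigma_X^{1/2}),\qquad X=AB^\top=U_X\Sigma_XV_X^\top .$$

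The singular values are in decreasing order, and the columns of $U_X$ have positive inner product with a fixed sign vector. We call $t$ epochs a *block*. The method of [2] is

$$\theta_{k+1}=\mathrm{RCD}^t(\theta_k)+\beta(\theta_k-\theta_{k-1}),\qquad\theta_1=\theta_0.\tag{2}$$

Let $X_k=A_kB_k^\top$. The *rate per epoch* of a run with $X_k\to M$ is

$$\mathcal R=-\limsup_{k\to\infty}\frac1{kt}\log\|X_k-M\|_F .$$

We set $\mathcal R=0$ for all other runs, including those that reach an undefined step.

Write $M=U\Sigma V^\top$, with $m,n\ge2$. We call the problem *regular* if the $r$ singular values are distinct, no column of $U$ is orthogonal to the sign vector, and $\mathcal P_\Omega$ is injective on the tangent space $\mathcal T$ of the rank-$r$ matrices at $M$. Then $\Phi$ is smooth near $M$, and every step is smooth near $\theta_*=\Phi(M)$.

### B. The linearized error

Let $q_1,\dots,q_N$ be the matrices $\mathcal P_\Omega(e_iv_j^\top)$ and $\mathcal P_\Omega(u_je_i^\top)$, normalized and viewed as vectors in $\mathcal P_\Omega(\mathcal T)$. To first order, updating coordinate $a$ multiplies the observed residual by $I-q_aq_a^\top$. Refactorization leaves the residual unchanged. On $\mathcal P_\Omega(\mathcal T)$, define

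$$Q=\frac1N\sum_aq_aq_a^\top,\qquad\delta=N\lambda_{\min}(Q).$$

Up to an isometry, $Q$ is the matrix in [2, Eq. (6)]. We call $\delta$ the *gap*. The linearized residual obeys

$$y_{k+1}=W_ky_k+\beta(y_k-y_{k-1}),\tag{3}$$

where the $W_k$ are independent products of $Nt$ random projections. Put $T=\mathbb EW=(I-Q)^{Nt}$ and $L=I-T$. Jensen's inequality gives

$$\mathbb E\big(\|y\|^2-\|Wy\|^2\big)\le y^\top(I-T^2)y\le2y^\top Ly.\tag{4}$$

The tuning in [2] and the resulting rate of $\mathbb Ey_k$ are

$$\beta^*=\big(1-\sqrt{\lambda_{\min}(L)}\big)^2,\qquad\mathcal R^*=\frac1{2t}\log\frac1{\beta^*}.$$

Since $1-e^{-\delta t}\le\lambda_{\min}(L)\le\delta t$, we have $\mathcal R^*\approx\sqrt{\delta/t}$ when $\delta t$ is small.

## III. Main Results

**Theorem 1.** *There are absolute constants $\delta_0,c,C>0$ with the following property. For each $\delta\in(0,\delta_0]$, there is a regular problem with gap $\delta$, rank $O(\log(1/\delta))$, and $m,n=O(\log^2(1/\delta))$ such that, for every integer $t\ge1$, every $\beta\in(0,1)$, and every initialization in which $A_0$ has no zero row:*

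*(a) $\mathcal R\le C\delta^{2/3}$ almost surely.*

*(b) If $\delta t\le c$ and $(1-\beta)t\le c$, then $\mathbb P(X_k\to M)=0$. In particular, this holds if $\beta=\beta^*$ and $\delta t^3\le c^2/4$.*

**Theorem 2.** *Consider any regular problem and any $\eta\in(0,1)$. Suppose that $\beta=\beta^*$, $\delta t\le1/4$, and $\delta t^3\ge(170/\eta^3)^2$. Then*

$$\mathbb P\big(\mathcal R\ge(1-\eta)\mathcal R^*\big)\ge1-C'\|\theta_0-\theta_*\|^2,$$

*where $C'$ depends on the problem, the sign vector, $t$, and $\eta$.*

For $\delta\le10^{-5}$, taking $\eta=1/2$ and $t=\lceil123\,\delta^{-1/3}\rceil$ gives $\mathcal R\ge\delta^{2/3}/25$ with this probability. Hence the exponents $2/3$ for the rate and $1/3$ for the delay are both sharp in the worst case. We have not optimized the constants.

**Remark 1.** *The exponents come from a balance. The randomness of one block can add a fraction of order $1/t$ to the energy of the error. Damping removes a fraction $1-\beta^*\approx2\sqrt{\delta t}$. The two are comparable when $\delta t^3$ is of order one.*

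**Remark 2.** *The matrix in Theorem 1 has coherence and condition number at most 2, and at least half of its entries are observed. It is nevertheless a designed example, with some zero rows and a structured mask. On it, the mean of (3) with $\beta=\beta^*$ converges at rate $\mathcal R^*$ for every $t$, including the delays for which almost no run of (2) converges to $M$.*

## IV. Worst-Case Analysis

This section proves Theorem 1. Throughout, $\delta$ is sufficiently small.

### A. Construction

Let $r=\lceil4\log(1/\delta)\rceil$, $J=\lfloor\log_2(1/\delta)\rfloor\le r$, and $\lambda_i=2^{i-1}\delta$ for $1\le i\le J$. Thus $\lambda_J\in(1/4,1/2]$. Define the $r\times r$ matrix

$$\Gamma_\lambda=(1-\lambda)\mathbf 1\mathbf 1^\top+\lambda I .$$

This is a known hard case for cyclic coordinate descent [10], [11]. We use one copy at each scale, so that every relevant delay meets a copy with $\lambda$ of order $1/t$.

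Stack the $2J$ matrices $\Gamma_{\lambda_i}^{1/2}$ and $(rI-\Gamma_{\lambda_i})^{1/2}$, and divide by $\sqrt{Jr}$. The result $V$ has $n=2Jr$ rows and orthonormal columns. Let $m=r+J$ and $U=[I_r;0]$, and let $\Sigma$ have distinct decreasing entries in $[1,2]$. Use any sign vector whose first $r$ entries are nonzero.

Observe the first $r$ rows of $M=U\Sigma V^\top$ completely. In row $r+i$, observe the $r$ columns corresponding to $\Gamma_{\lambda_i}^{1/2}$.

Each $\Gamma_{\lambda_i}$ is invertible, so the problem is regular. The operator $NQ$ is block diagonal. It acts as $Y\mapsto Y+YVV^\top$ on the first $r$ rows and as $\Gamma_{\lambda_i}$ on row $r+i$. The gap is therefore $\delta$, and $N=O(\log^3(1/\delta))$.

### B. Reduction to one row

Fix $\lambda\le1/2$. For the rest of this section, let $q_j=\Gamma_\lambda^{1/2}e_j\in\mathbb R^r$ and $P_j=I-q_jq_j^\top$. For each $j\le r$, a step is a *hit on $j$* with probability $1/N$, and then applies $P_j$. All other steps do nothing. Let $W$ be the product over one block, with $T=(I-\Gamma_\lambda/N)^{Nt}$ and $L=I-T$. Inequality (4) still holds.

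Recursion (3) multiplies the state $w=(y,y^-)$ by

$$G=\begin{bmatrix}W+\beta I&-\beta I\\ I&0\end{bmatrix}.$$

Let $\gamma(\lambda)=\lim_kk^{-1}\mathbb E\log\|G_k\cdots G_1\|$ be the top Lyapunov exponent. Since $|\det G|=\beta^r$,

$$\gamma(\lambda)\ge\tfrac12\log\beta.\tag{5}$$

**Lemma 1.** *Suppose that $A_0$ has no zero row. Almost surely on the event $X_k\to M$, we have $\limsup_kk^{-1}\log\|X_k-M\|_F\ge\max_i\gamma(\lambda_i)$.*

*Proof.* Near $M$, the map $\mathcal P_\Omega$ is uniformly injective on tangent spaces. A coordinate step moves $X$ by a tangent vector whose observed part has norm at most $\|\mathcal P_\Omega(X-M)\|_F$. Hence $X_k\to M$ forces all intermediate products to converge to $M$, and $\mathrm{RCD}^t(\theta_k)\to\theta_*$.

The roots of $z^2-\beta z+\beta$ have modulus $\sqrt\beta<1$, so (2) gives $\theta_k\to\theta_*$. All intermediate factors then converge as well. The $r\times r$ matrices by which refactorization multiplies $A$ tend to $I$.

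Let $x_k$ be row $r+i$ of $A_k$. Changing column signs if necessary, take $\theta_*=(U\Sigma^{1/2},V\Sigma^{1/2})$, and put $y_k=\Gamma_{\lambda_i}^{1/2}\Sigma^{1/2}x_k$. Since this row of $M$ is zero, every update multiplies the row of $A$ by a matrix. Thus $y_k$ satisfies (3) exactly, with matrices $\widetilde W_k$ in place of $W_k$. On the convergence event, $\widetilde W_k-W_k\to0$. The state $w_k$ never vanishes, because $\beta>0$ and $x_0\ne0$.

We use the following law of large numbers [12], [13, Ch. 4]. If i.i.d. invertible matrices take finitely many values and have no common nontrivial invariant subspace, then $k^{-1}\mathbb E\log\|G_k\cdots G_1w\|\to\gamma$ uniformly over unit vectors $w$.

To check its hypothesis, note that $W=I$ and $W=P_j$ have positive probability. A common invariant subspace is therefore closed under $(y,y^-)\mapsto(q_jq_j^\top y,0)$. If nonzero, it contains a state with $y\ne0$, and hence some $(q_j,0)$. Since $q_i^\top q_j\ne0$, it contains $\mathbb R^r\times\{0\}$. Applying $G$ then gives the whole space.

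Given $\eta>0$, choose $k_0$ so that the expected log-growth over $k_0$ blocks is at least $k_0(\gamma-\eta)$ from every state. Divide time into intervals of length $k_0$. In each, apply the unperturbed product to the actual normalized starting state. The resulting log-growths are bounded and have conditional means at least $k_0(\gamma-\eta)$. By the martingale strong law, their averages have lower limit at least this value. On the convergence event, they differ from the actual log-growths by $o(1)$.

Finally, $\|X_k-M\|_F\ge\|B_kx_k\|$, and $B_k$ has a full-rank limit. Let $\eta\to0$. ∎

We next record the geometry of the row model. Let $\bar e=\mathbf 1/\sqrt r$ and $\Pi=I-\bar e\bar e^\top$. Split $y$ into its *slow part* $s=\Pi y$ and its *fast part* $f=\bar e^\top y$. We have

$$q_j=\alpha\bar e+\sqrt\lambda\,\Pi e_j,\qquad\alpha^2=1-\lambda(1-1/r),\qquad q_i^\top q_j=1-\lambda\quad(i\ne j).$$

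These identities give three facts.

- **(F1)** $\|P_j\bar e\|\le\sqrt\lambda$. So if a block has a hit, then $\|W\bar e\|\le\sqrt\lambda$ and $|\bar e^\top Wy|\le\sqrt\lambda\|Wy\|$.
- **(F2)** Each hit after the first multiplies the norm by at least $1-\lambda$.
- **(F3)** With $g_j=q_j^\top y$, a hit on $j$ changes $s$ by $-\sqrt\lambda\,g_j\Pi e_j$ and lowers $\|y\|^2$ by $g_j^2$.

### C. Weak damping is unstable

At $\beta=1$, recursion (3) resembles a random Schrödinger equation. The next proof borrows the idea of expanding the logarithm of an energy from the weak-disorder theory of that equation [14].

**Lemma 2.** *There are absolute constants $\varepsilon,c_1\in(0,1/4)$ such that $\gamma(\lambda)>0$ whenever $r\ge\varepsilon^{-2}$, $\varepsilon/2\le\lambda t\le\varepsilon$, and $1-\beta\le c_1/t$.*

*Proof.* The slow eigenvalue of $L$ is $\ell=\lambda t(1+O(\varepsilon))$. Its fast eigenvalue is within $e^{-rt/2}=O(\varepsilon\lambda)$ of 1. Fix $y$, and put $\Lambda=y^\top Ly$, so that $\|y\|^2=O(\Lambda/\varepsilon)$. Let $\xi=(W-T)y$, with slow and fast parts $\xi_s$ and $\xi_f$.

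*1) Noise estimates.* We claim that, for every vector $p$,

$$\begin{aligned}
\mathbb E\xi_f^2&=O(\varepsilon\lambda\Lambda),\\
\mathbb E\|\xi_s\|^2&=\lambda\big(2\ell\|s\|^2+f^2+O(\varepsilon\Lambda)\big),\\
\mathbb E(p^\top\xi_s)^2&\le\lambda\|p\|^2\big(\ell\|s\|^2+O(\varepsilon\Lambda)\big),\\
\mathbb E\|\xi_s\|^4&=O(\lambda^2\Lambda^2).
\end{aligned}\tag{6}$$

Write $y(l),s(l),f(l),g(l)$ for the values after $l$ steps of the block. By (F1), $f(l)^2\le\max(f^2,\lambda\|y\|^2)$. Hence, on every path,

$$f(l)^2+g_j(l)^2+y(l)^\top Ly(l)=O(\Lambda).\tag{7}$$

The block has no hit with probability at most $e^{-rt}$. Otherwise, suppose that its last hit is on $j$ and acts on $y'$. Then

$$\bar e^\top Wy=(1-\alpha^2)f'-\alpha\sqrt\lambda\,s_j'.$$

Given the number of hits, $j$ is uniform and independent of $y'$. Thus $\mathbb E(s'_j)^2\le\|y\|^2/r=O(\varepsilon\Lambda)$. With (7) and $\mathbb E\xi_f^2\le\mathbb E(\bar e^\top Wy)^2$, this proves the first estimate.

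Let $d_l$ be the change in the slow part at step $l$, minus its conditional mean. Then

$$\xi_s=\sum_{l<Nt}(1-\lambda/N)^{Nt-1-l}d_l .$$

Put $D=\sum_l\mathbb E\|g(l)\|^2/N$. This is the expected decrease of the squared norm, so $D\le2\Lambda$ by (4). By (F3), the conditional variance of $d_l$ lies between $1-2/r$ and 1 times $\lambda\|g(l)\|^2/N$. Therefore $\mathbb E\|\xi_s\|^2=\lambda D(1+O(\varepsilon))$. The second estimate follows from

$$D=\|y\|^2-\|Ty\|^2-\mathbb E\|\xi\|^2=2\ell\|s\|^2+f^2+O(\varepsilon\Lambda).$$

For the third, (F3) gives

$$\mathbb E(p^\top\xi_s)^2\le\lambda\sum_j(\Pi p)_j^2\sum_l\mathbb Eg_j(l)^2/N .$$

Since $g_j=\alpha f+\sqrt\lambda s_j$ and $r\alpha^2f^2\le\|g\|^2$,

$$g_j(l)^2\le(1+\varepsilon)\lambda\|s(l)\|^2+(1+1/\varepsilon)\|g(l)\|^2/r .$$

Sum over $l$, using $\mathbb E\|s(l)\|^2\le\|s\|^2+\lambda D$ and $r\ge\varepsilon^{-2}$.

For the fourth, (7) gives $\|d_l\|^2=O(\lambda\Lambda)$. By (4) and (7), the conditional expectation of $\sum_{l'>l}\|d_{l'}\|^2$ after step $l$ is also $O(\lambda\Lambda)$. Expanding the square yields $\mathbb E(\sum_l\|d_l\|^2)^2=O(\lambda^2\Lambda^2)$. Burkholder's Hilbert-space inequality [15] gives $\mathbb E\|\xi_s\|^4\le81\,\mathbb E(\sum_l\|d_l\|^2)^2$, which completes (6).

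*2) Growth of the energy.* First take $\beta=1$. Define

$$v=y-y^-,\quad p=v-\tfrac12Ly,\quad\Theta=y^\top(L-\tfrac14L^2)y,$$
$$\mathcal E=\|v\|^2+y^\top Ly^-=\|p\|^2+\Theta .$$

Since $v^+=v-Ly+\xi$, we have $\mathcal E^+=\|p+\xi\|^2+\Theta$. Normalize $\mathcal E=1$, so that $\Lambda\le4/3$. From $\|\xi\|^2\le4\|y\|^2=O(\Theta/\varepsilon)$ we obtain

$$1\le2\|p+\xi\|^2+2\|\xi\|^2+\Theta=O(\mathcal E^+/\varepsilon).$$

Use this bound when $\|\xi\|>1/4$, and Taylor expansion otherwise. This gives

$$\log\mathcal E^+\ge2p^\top\xi+\|\xi\|^2-2(p^\top\xi)^2-O(\log(1/\varepsilon))\min(\|\xi\|^2,\|\xi\|^3).$$

The minimum is $O(\|\xi_s\|^3+\xi_f^2)$. Put $\varepsilon'=\sqrt\varepsilon\log(1/\varepsilon)$. By (6) and $1-\|p\|^2=\Theta$,

$$\mathbb E\log\mathcal E^+\ge\lambda\big(2\ell\|s\|^2\Theta+f^2-O(\varepsilon')\big)\ge\lambda\big(\Theta^2-O(\varepsilon')\big).\tag{8}$$

*3) A bounded correction.* The gain in (8) vanishes when $\Theta=0$. To compensate, let $F=(\|y\|^2-\|y^-\|^2)/\mathcal E$, which is $O(\varepsilon^{-1/2})$ at every nonzero state. When $\xi=0$, direct expansion gives

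$$F^+-F=2\|p\|^2-2\Theta=2-4\Theta .$$

Noise adds to $F^+$ a term linear in $\xi$ and a remainder $O(\varepsilon^{-1/2}\|\xi\|^2)$. This follows by Taylor expansion for $\|\xi\|\le1/4$ and by boundedness otherwise. Hence $\mathbb EF^+-F=2-4\Theta+O(\sqrt\varepsilon)$.

For $\Psi=\log\mathcal E+\lambda F/4$, we conclude that

$$\mathbb E\Psi^+-\Psi\ge\lambda\big(\Theta^2-\Theta+\tfrac12-O(\varepsilon')\big)\ge\lambda/5$$

once $\varepsilon$ is fixed small enough.

With $\varepsilon$ fixed, $\mathcal E$ is equivalent to $\|w\|^2$ uniformly in $r,t,N$. Replacing 1 by $\beta$ changes $y^+$ by $-(1-\beta)v$, and so changes $\Psi^+$ by $O(1-\beta)$. Since $\lambda\ge\varepsilon/(2t)$, a small $c_1$ leaves a drift of at least $\lambda/6$ at every state. Summing over blocks gives $\gamma(\lambda)\ge\lambda/12$. ∎

### D. Strong damping is slow

Now take $\lambda=\delta$, and write $h=1-\beta$ and $\sigma=(1-\delta)^{Nt}$.

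**Lemma 3.** *Suppose that $\beta\ge\delta/2$, $\sigma\ge1/2$, and*

$$a:=\frac{204\,\delta(t+r)}h+\frac{64\,\delta}{h^2}\le\frac h8 .$$

*Then $\gamma(\delta)\ge-2a$.*

*Proof.* The hypothesis implies $h\ge8\delta^{1/3}$ and $\sqrt\delta\le h/16$. Call a block *good* if it has a hit and no index is hit more than $\nu=6(t+r)$ times. By the Chernoff bound, a block is bad with probability at most $e^{-rt}+r2^{-\nu}\le2\delta^4$.

*1) An invariant cone.* On a good block, let $d=\Pi(W-I)s$. By (F3) and Cauchy–Schwarz,

$$\|d\|^2\le\delta\nu(\|s\|^2-\|Ws\|^2)\le2\delta\nu\|s\|\|d\| .$$

Together with (F1), this gives

$$\|\Pi(W-I)y\|\le2\delta\nu\|s\|+\sqrt\delta\,|f|.\tag{9}$$

Define

$$\varphi=\sqrt{f^2-\beta ff^-+\beta(f^-)^2},\quad S_1=\|s-\beta s^-\|,\quad S_2=\frac1{16}\Big(h\|s^-\|+\frac{h^2\varphi}{2\sqrt\delta}\Big).$$

The norm $\varphi$ contracts by exactly $\sqrt\beta$ under $(f,f^-)\mapsto(\beta(f-f^-),f)$. Also, $|f|\le2\varphi$ and $\|s\|\le S_1+\beta\|s^-\|$. By (F1),

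$$\varphi^+\le(1-h/2)\varphi+\sqrt\delta(\|s\|+2\varphi).$$

The vector $s-\beta s^-$ changes by $\Pi(W-I)y$. Substituting these bounds and (9) yields

$$S_1^+\ge S_1-a\max(S_1,S_2),\qquad S_2^+\le(1-\tfrac{3h}8)S_2+\tfrac h8S_1 .$$

Let $\|w\|_*=\max(S_1,S_2)$ and $\mathcal K=\{S_2\le S_1\}$. Good blocks preserve $\mathcal K$, and there they multiply $\|w\|_*$ by at least $1-a$. Outside $\mathcal K$, they multiply $S_2$ by at most $1-h/4$.

The norm $\|\cdot\|_*$ is within a factor $\delta^{-O(1)}$ of the Euclidean norm. Since $\|G\|\le3$ and $\|G^{-1}\|\le3/\beta$, any block changes $\log\|w\|_*$ by $O(\log(1/\delta))$.

*2) Return to the cone.* Let $k_1=\lceil1/\delta\rceil$. We show that every nonzero state enters $\mathcal K$ within $k_1+2$ blocks with probability at least $1/(2r)$.

After at most one block, we have $\|y\|\ge\beta\|y^-\|/4$. Indeed, if this fails, then $\|y^+\|\ge\beta\|y^-\|-2\|y\|>2\|y\|$. At such a state $w$, choose $i$ with $(q_i^\top y)^2\ge\delta\|y\|^2/r$.

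With probability at least $1/2$, the next block has at least two hits, its second hit is on some $j\ne i$, and the following $k_1$ blocks are good. On this event, condition on everything except the index of the first hit. That index remains uniform. Compare the two trajectories in which it equals $i$ and $j$.

After two hits, they differ by $(q_i^\top y)P_jq_i$, and $\|P_jq_i\|\ge\sqrt\delta$. By (F2), their states at the end of the block differ by $(\Delta,0)$, where $\|\Delta\|\ge\sigma\delta\|y\|/\sqrt r$. By (F1), this difference lies in $\mathcal K$. After the $k_1$ good blocks, its norm is therefore at least

$$\delta^{O(1)}(1-h/8)^{k_1}\|w\|_* .$$

If neither trajectory met $\mathcal K$, each would have norm at most $\delta^{-O(1)}(1-h/4)^{k_1}\|w\|_*$. This is impossible because $hk_1\ge\delta^{-2/3}$. So at least one of the $r$ first indices succeeds, as claimed.

*3) Averaging.* Let $k_2=\lceil\delta^{-2}\rceil$. A state can be outside $\mathcal K$ at a time $k>k_2$ only if the preceding $k_2$ blocks contain a bad block or contain no visit to $\mathcal K$. This has probability at most

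$$2\delta^4k_2+(1-1/(2r))^{\lfloor k_2/(k_1+2)\rfloor}\le3\delta^2 .$$

The expected increment of $\log\|w\|_*$ is thus at least $\log(1-a)-O(\delta^2\log(1/\delta))\ge-2a$. ∎

**Lemma 4.** *If $\beta\le\delta\sigma^2$, then $\gamma(\delta)\ge\log(\sigma(1-19\delta))$.*

*Proof.* Let $z=y-\beta y^-$ and $v=y-y^-$. Then $z^+=z+(W-I)y$ and $v^+=\beta v+(W-I)y$. Consider the cone

$$|\bar e^\top z|\le2\sqrt\delta\,\|z\|,\qquad\|v\|\le3\|z\|/\sigma .$$

It contains every state with $y=y^-$ and $f=0$. A block with no hit preserves both the cone and $z$.

In the cone, $\|y-z\|=\beta\|z-v\|/(1-\beta)\le5\delta\sigma\|z\|$. Hence $\|z^+-Wz\|\le10\delta\sigma\|z\|$. Also $|q_j^\top z|\le3\sqrt\delta\|z\|$, so (F2) gives $\|Wz\|\ge\sigma(1-9\delta)\|z\|$. Therefore

$$\|z^+\|\ge\sigma(1-19\delta)\|z\| .$$

If the block has a hit, (F1) gives $|\bar e^\top z^+|\le\sqrt\delta\|z^+\|+20\delta\sigma\|z\|\le2\sqrt\delta\|z^+\|$. Moreover, $\|v^+\|\le(2+13\delta)\|z\|\le3\|z^+\|/\sigma$. The cone is thus invariant, and the lower bound on $\|z^+\|$ can be iterated. ∎

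### E. Proof of Theorem 1

If $\delta t\le\varepsilon$, some scale satisfies $\lambda_it\in[\varepsilon/2,\varepsilon]$. If also $h\le c_1/t$, Lemmas 1 and 2 show that convergence has probability zero. This proves (b) with $c=\min(\varepsilon,c_1)$. The statement about $\beta^*$ follows from $1-\beta^*\le2\sqrt{\delta t}$.

For (a), Lemma 1 reduces the task to showing $\max_i\gamma(\lambda_i)\ge-C\delta^{2/3}t$. We choose $C$ large in terms of $c_1$, and then $\delta_0$ small.

If $\log(1/\beta)\le2C\delta^{2/3}t$, use (5). If $\beta\le\delta\sigma^2$, Lemma 4 gives $\gamma(\delta)\ge-O(\delta Nt)$, which suffices because $N$ is polylogarithmic. In the remaining case,

$$2C\delta^{2/3}t<\log(1/\beta)<\log(1/\delta)+4\delta Nt .$$

It follows that $t\le\delta^{-2/3}\log(1/\delta)$. Hence $\delta t\le\varepsilon$, $\sigma^2\ge1/2$, and $\beta\ge\delta/2$. There are three possibilities.

1. If $h\le c_1/t$, Lemma 2 applies at some scale.
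2. If $h\ge1/2$, then $a=O(\delta(t+r))\le\min(h/8,\delta^{2/3}t)$, and Lemma 3 applies.
3. If $c_1/t<h<1/2$, then $h\ge\frac12\log(1/\beta)>C\delta^{2/3}t$. Multiplying the two lower bounds gives $h^2>c_1C\delta^{2/3}$. Using also $1/h<t/c_1$, we get
$$a\le\Big(\frac{204+64/c_1}{\sqrt{c_1C}}+\frac{204\,r\delta^{1/3}}{c_1}\Big)\delta^{2/3}t\le\delta^{2/3}t\le\frac h8,$$
and Lemma 3 applies again. ∎

## V. Error Analysis for Long Delays

We return to an arbitrary regular problem and the notation of Section II.

### A. The variance of a block

The next lemma says that $t$ sequential epochs reduce variance much as a mini-batch of size proportional to $t$ does in [9]. It is related to the $O(1/k)$ last-iterate bound for randomized Kaczmarz [16], but it controls the fluctuation of the iterate itself. The proof uses a renewal inequality for second moments, a device familiar from [17].

**Lemma 5.** *For every $y$, we have $\mathbb E\|(W-T)y\|^2\le\frac{38}t\,y^\top Ly$.*

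*Proof.* For fixed $j$, the matrices $\mathcal P_\Omega(e_iv_j^\top)$ have disjoint supports, as do the $\mathcal P_\Omega(u_je_i^\top)$. So $NQ$ is a sum of $2r$ orthogonal projections, and $Q\preceq I/2$.

Put $H=I-Q$, $K=Nt$, and $\Lambda=y^\top Ly$. Write $\langle\cdot\rangle_a$ for the average over $a\le N$. Let $y(k)$ be the vector after $k$ projections, and define

$$\mu_a(k)=\mathbb E(q_a^\top y(k))^2,\qquad\phi_a^z(k)=(q_a^\top H^kz)^2 .$$

The vectors $y(l+1)-Hy(l)$ are martingale differences. Bounding their variances by uncentered second moments gives

$$\mu_a(k)\le\phi_a^y(k)+\sum_{l+u=k-1}\langle\phi_a^{q_b}(u)\,\mu_b(l)\rangle_b,\tag{10}$$

$$\mathbb E\|(W-T)y\|^2\le\sum_{l+u=K-1}\langle\|H^uq_b\|^2\mu_b(l)\rangle_b.\tag{11}$$

By (4) and a geometric series,

$$\sum_{l<K}\langle\mu_b(l)\rangle_b\le2\Lambda,\qquad\sum_{u\ge0}\langle\phi_a^{q_b}(u)\rangle_a=q_b^\top(2I-Q)^{-1}q_b\le\tfrac23.\tag{12}$$

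For any real sequence, summation by parts and $c_{l+1}^2-c_l^2\le2c_{l+1}(c_{l+1}-c_l)$ give

$$(k+1)c_k^2\le2\sum_{l\le k}c_l^2+\sum_{l<k}(l+1)^2(c_{l+1}-c_l)^2 .$$

Apply this to $c_l=q_a^\top H^lz$, maximize over $k<K$, and average over $a$. An eigenvalue $x\le1/2$ of $Q$ contributes a coefficient of at most

$$\sum_{l<K}x(1-x)^{2l}\big(2+(l+1)^2x^2\big)\le4\sum_{l<K}x(1-x)^l=4\big(1-(1-x)^K\big).$$

Consequently,

$$\big\langle\max_{k<K}(k+1)\phi_a^z(k)\big\rangle_a\le4z^\top Lz.\tag{13}$$

Let $\bar\mu=\langle\max_{k<K}(k+1)\mu_a(k)\rangle_a$. Multiply (10) by $k+1=(u+1)+(l+1)$, maximize, and average. By (12) and (13), $\bar\mu\le4\Lambda+8\Lambda+\frac23\bar\mu$. Thus $\bar\mu\le36\Lambda$.

Since $q_bq_b^\top\preceq NQ$, we have $\sum_u\|H^uq_b\|^2\le q_b^\top Q^{-1}q_b\le N$. The summands decrease, so $(u+1)\|H^uq_b\|^2\le N$ as well. Multiplying (11) by $K+1=(u+1)+(l+1)$ now bounds its right side by $2N\Lambda+N\bar\mu\le38N\Lambda$. ∎

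### B. Proof of Theorem 2

*1) The linear recursion.* As in [9], we separate the mean from the accumulated noise. Let $\omega=\sqrt{\lambda_{\min}(L)}$, so that $\sqrt\beta=1-\omega$ and $0.93\sqrt{\delta t}\le\omega\le1/2$. Set

$$\rho=\frac{1-\omega}{1-\eta\omega},\qquad z=\frac\beta{\rho^2}=(1-\eta\omega)^2 .$$

Then $1/2\le\sqrt\beta<\rho\le\beta^{(1-\eta)/2}$.

With the martingale differences $\xi_k=(W_k-T)y_k$, recursion (3) gives

$$y_k=\mathbb Ey_k+\sum_{j=0}^{k-2}\psi_j(L)\,\xi_{k-1-j}.$$

For $x\in[\omega^2,1]$, write $1+\beta-x=2\sqrt\beta\cos\vartheta$ with $0\le\vartheta<\pi/2$. Then $\psi_j(x)=\beta^{j/2}\sin((j+1)\vartheta)/\sin\vartheta$, interpreted by continuity at $\vartheta=0$. Summing geometric series,

$$x\sum_{j\ge0}\rho^{-2j}\psi_j(x)^2=\frac{x(1+z)}{(1-z)\big((1+z)^2-4z\cos^2\vartheta\big)}\le\frac1{\eta^3\omega}.$$

Here we used $1-z\ge\eta\omega$ and

$$1+z-2\sqrt z\cos\vartheta=\eta^2\omega^2+2\sqrt z(1-\cos\vartheta)\ge\eta^2x .$$

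Let $Y$ be any finite partial sum of $\sum_k\rho^{-2k}\mathbb E\,y_k^\top Ly_k$. By orthogonality of the noise terms and Lemma 5,

$$Y\le\sum_k\rho^{-2k}\|\mathbb Ey_k\|^2+\frac{152}{\eta^3\omega t}\,Y .$$

The first sum is finite, because all characteristic roots have modulus $\sqrt\beta<\rho$. The hypothesis gives $\eta^3\omega t\ge158$. Hence $\sum_k\rho^{-2k}\mathbb E\|y_k\|^2<\infty$ for every initial state.

*2) The factors.* Let $\mathcal D$ be the differential of $\theta\mapsto\mathcal P_\Omega(AB^\top-M)$ at $\theta_*$. A block ends with $\Phi$, so its differential is $\mathcal SW\mathcal D$, where $\mathcal S$ is a fixed linear map with $\mathcal{DS}=I$. A linearized factor error $e_k$ therefore splits as $\mathcal Sy_k+b_k$, where $y_k=\mathcal De_k$ obeys (3) and $b_{k+1}=\beta(b_k-b_{k-1})$. The latter recursion also has roots of modulus $\sqrt\beta$.

*3) The nonlinear iteration.* Let $w_k=(\theta_k-\theta_*,\theta_{k-1}-\theta_*)$, and let $\mathcal G_k$ be the differential at zero of the random map $w_k\mapsto w_{k+1}$. By the previous steps,

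$$\mathcal V(w)=\sum_{k\ge0}\rho^{-2k}\,\mathbb E\|\mathcal G_k\cdots\mathcal G_1w\|^2$$

is a finite positive definite quadratic form. It satisfies $\mathbb E\mathcal V(\mathcal Gw)=\rho^2(\mathcal V(w)-\|w\|^2)$.

There are finitely many possible block maps, each smooth near zero. Their nonlinear terms change $\mathbb E\mathcal V$ by at most a problem-dependent multiple of $\|w\|^3$. So there is $\tau>0$ such that $\mathbb E\mathcal V(w^+)\le\rho^2\mathcal V(w)$ whenever $\mathcal V(w)\le\tau$.

The process $\rho^{-2k}\mathcal V(w_{k+1})$, stopped when it first exceeds $\tau$, is a nonnegative supermartingale. It exceeds $\tau$ with probability at most $\mathcal V(w_1)/\tau$. On the complementary event, $\mathcal R\ge t^{-1}\log(1/\rho)\ge(1-\eta)\mathcal R^*$. ∎

## VI. Conclusion

With a constant delay and a constant momentum, the method of [2] improves the local rate of RCD from order $\delta$ to order $\delta^{2/3}$, and in the worst case it can do no better. A delay of order $\delta^{-1/3}$ suffices for nearby runs to approach the rate predicted by the mean, and some problems require it. The example that forces this delay has slow modes at every dyadic scale. It remains open how much shorter the delay can be for uniformly random masks.
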